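# How much influence structure the wisdom of crowds needs

Claude

*Autonomous unpublished manuscript*

**Centralized influence can improve a crowd's estimate. The theory of this effect has concentrated on star networks, in which one leader stands above an otherwise equal crowd. Here we determine how much more other networks can achieve when the collective estimate is a weighted average of $n$ independent, identically distributed estimates. In mean square-root error, the best star can be worse than the best network by a factor of order $n^{1/6}$, and this order is sharp. The same holds for the best equal-weight committee. Networks with at most two nonzero influence levels close the gap: they come within an absolute constant of the optimum for every distribution and every loss that is a concave, nondecreasing function of the squared error. Exact optimality admits no such simplification. Every vector of strictly positive weights is, up to relabeling, the unique minimizer of mean square-root error for some distribution of positive, bounded, unbiased estimates.**

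## 1 Introduction

In standard models of opinion formation, a group's final estimate is a weighted average of its members' initial estimates, and the weights are set by the influence network [1, 2]. Unequal weights can be useful when some members are more precise than others [3]. When the members are statistically identical and the loss is convex, equal weights are optimal by Jensen's inequality.

Almaatouq, Rahimian, Burton and Alhajri [4] showed that other criteria lead to other conclusions. With heavy-tailed estimates, a star network can be closer to the truth than the simple average most of the time. They also simulated the mean square-root error of stars, and argued that the best structure depends on the *estimation context*. Their model has since been used to explain when discussion improves accuracy [5]. However, a comparison among stars does not reveal how much a network can gain, or which networks gain the most.

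The general comparisons of weight vectors that we know of rank them monotonically in their inequality. For symmetric log-concave errors, more equal weights give a more concentrated estimate [6]. The order reverses for symmetric stable errors of index below one [7], and more equal weights make averages of infinite-mean Pareto variables stochastically larger [8]. For Bernoulli variables and a one-sided threshold, there are examples in which unequal weights beat every equal-weight subgroup [9]. Csóka conjectured that this cannot happen when the number of variables is unrestricted (see [10]).

In this study, we ask *how far a crowd of identical agents can improve on the star, and which structures it needs in order to do so*. We answer with matching upper and lower bounds that make no assumption on the shape of the distribution, and with a construction that makes any prescribed positive weights optimal.

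## 2 Theoretical Model

A group of $n\ge2$ agents estimates a quantity $\theta$. The initial estimates $a_1,\dots,a_n$ are independent with common law $F$. Following [4], we call $(F,\theta)$ the estimation context. A network is identified with its vector $w$ of influence weights in the probability simplex $\Delta_n$, and its collective estimate is
$$a(w)=\sum_{i=1}^n w_i a_i .$$
Every $w\in\Delta_n$ arises from DeGroot averaging, for instance with the influence matrix $\mathbb 1w^T$. The weights may be chosen to suit the context, but they do not depend on the realized estimates.

We distinguish three families.

- **Stars**, the family of [4], give the estimate $\omega a_1+(1-\omega)\frac1n\sum_i a_i$, where $0\le\omega\le1$.
- **Committees** give weight $1/k$ to some $k\le n$ agents and zero to the others.
- **Two-tier networks** have at most two distinct nonzero weights. They include both previous families.

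We measure performance by expected loss or by the probability of missing the truth:
$$L_p(w)=\mathbb E|a(w)-\theta|^p,\qquad M_r(w)=\mathbb P[\,|a(w)-\theta|>r\,].$$
The mean square-root error of [4] is $L_{1/2}$. Equal weights minimize $L_p$ when $p\ge1$, so the range of interest is $0<p<1$.

## 3 Results

**Stars and committees can lose a polynomial factor.** We first measure the cost of restricting attention to either family, even when its parameter is tuned to the context.

**Theorem 1.** *Let $0<p<1$ and $\gamma=p(1-p)/(2-p)$. Let $\mathcal K$ be either the stars or the committees on $n$ agents. Then*
$$\frac{n^{\gamma}}{200}\;\le\;\sup_{F,\theta}\ \frac{\min_{v\in\mathcal K}L_p(v)}{\min_{w\in\Delta_n}L_p(w)}\;\le\;Cn^{\gamma},$$
*where $C$ is an absolute constant and $F$ ranges over nondegenerate laws with finite $p$th moment. The lower bounds hold with positive, bounded estimates whose law depends on $n$.*

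For mean square-root error, $\gamma=1/6$. A star fails when one agent is too noisy and the whole crowd is likely to contain an outlier. A committee fails when small groups typically underestimate and large groups overestimate, so that two sizes must be combined.

The failure of stars also appears under the head-to-head criterion of [4]. In our example, for large $n$, one committee is closer to the truth than any given star with probability above $0.99$ (SI section S3.1).

**Two tiers lose only a constant factor.** Freeing the sizes of both tiers removes the dependence on $n$.

**Theorem 2.** *Fix any context and any $w\in\Delta_n$.*

*(a) Let $\ell(x)=g(x^2)$, where $g$ is continuous, concave and nondecreasing with $g(0)=0$. Some two-tier $v\in\Delta_n$ satisfies*
$$\mathbb E\,\ell(a(v)-\theta)\le C\,\mathbb E\,\ell(a(w)-\theta),$$
*where $C$ is an absolute constant.*

*(b) If $r,\delta>0$ and $M_r(w)\le\delta$, then some two-tier $v\in\Delta_n$ satisfies $M_{170r}(v)\le300\,\delta$.*

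*If $F$ is symmetric about some point, then $v$ can be taken to be a committee in both parts.*

Part (a) covers $|x|^p$ for $0<p\le2$, the Huber loss and truncated squared error. Neither part assumes moments or unbiasedness. Together, Theorems 1 and 2 identify a role for skewness: a second tier can gain more than a constant factor only when $F$ is asymmetric.

**Every positive weighting is optimal in some context.** The best structure is known to vary with the context [4]. The next result shows that it ranges over all positive weight vectors, and hence over those of all strongly connected networks.

**Theorem 3.** *Let $\theta>0$, and let $w\in\Delta_n$ have strictly positive entries. Take as criterion either $L_p$ with $0<p<1$, or $M_r$ with $0<r\le c(w)\theta$, where $c(w)>0$ depends only on $w$. There is a law $F$ with mean $\theta$ and a smooth density supported in $[\theta/2,3\theta/2]$ for which the minimizers of the criterion over $\Delta_n$ are exactly the permutations of $w$.*

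The constant in Theorem 2(a) therefore cannot be reduced to one by allowing any fixed number of tiers. For $L_p$, the positivity assumption is necessary within this class of contexts, and some weight vectors require an asymmetric $F$ (SI section S4.4).

## 4 Discussion

The context dependence found in [4] takes two forms. For exact optimality, it is unrestricted among positive weights. Knowing that the agents are identical, independent, unbiased and bounded excludes none of these weightings. For optimality up to a constant factor, three numbers suffice: the sizes of two groups and the share of influence held by the first. A star fixes both sizes, and Theorem 1 gives the exact order of the resulting cost.

These results have limits. The upper-bound constants are large, and we have not optimized them. The contexts in Theorems 1 and 3 are constructed rather than fitted to data, and the winning margin in Theorem 3 can be very small. Finally, the good two-tier network depends on the context. How efficiently it can be learned from past tasks is a separate question.

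## Materials and Methods

**Reduction to two tiers.** After truncation, each agent contributes additively to the location and to the spread of the collective estimate. We treat the number of copies of each agent as a real variable. Preserving total influence and location imposes two linear constraints, so an extreme solution uses at most two kinds of agent. A random extreme solution preserves the spread on average. SI sections S1 and S2 carry out the rounding, and section S3 deduces the upper bounds in Theorem 1.

**Construction of contexts.** All networks tie under Cauchy errors. A small asymmetric perturbation adds a positive definite quadratic form in the power sums $\sum_i v_i^m$ to the risk of $v$. A symmetric perturbation then centers this form at the prescribed weights. We truncate the law and restore exact optimality by a fixed-point argument (SI section S4). Truncation was used in [11] to transfer heavy-tail effects to bounded risks.

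# Supplementary Information

Section S1 gives two lemmas. Sections S2, S3 and S4 prove Theorems 2, 1 and 3, respectively.

**Preliminary notation.** Let $b$ be a median of $F$. Put $X_i=a_i-b$ and $\vartheta=\theta-b$, so that the error of $w$ is $\sum_iw_iX_i-\vartheta$. We write $X$ for a generic copy of $X_i$. Set
$$T(y)=\max(-1,\min(y,1)),\qquad \tau(y)=T(y)^2,\qquad K=1200.$$
Note that $\tau(x+y)\le2\tau(x)+2\tau(y)$. We write $\widetilde Y=Y-Y'$, where $Y'$ is an independent copy of $Y$. If $Y$ has median zero, then
$$\mathbb P\big[\,|\widetilde Y|\ge|Y|\ \big|\ Y\big]\ge1/2. \tag{S.1}$$

## S1 Two lemmas

### S1.1 Spread and location

The first lemma is a quantitative form of the necessity part of the classical weak law of large numbers. Its proof is the usual symmetrization argument.

**Lemma 1.** *Let $Y_i$ be independent with median zero, and let $c\in\mathbb R$. Put $S=\sum Y_i-c$, $A=\sum\mathbb E\tau(Y_i)$ and $D=\sum\mathbb ET(Y_i)-c$. Then $\min(1,A+D^2)\le K\,\mathbb E\tau(S)$.*

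*Proof.* Let $\delta=\mathbb E\tau(S)$. We may assume $\delta\le1/16$. Let $\phi_i$ be the characteristic function of $Y_i$. For $0\le t\le1$,
$$1-\prod_i|\phi_i(t)|^2=\mathbb E(1-\cos t\widetilde S)\le2\,\mathbb E\tau(\widetilde S)\le8\delta .$$
Hence $\sum_i(1-|\phi_i(t)|^2)\le-\log(1-8\delta)\le16\delta$. Integrate over $t\in[0,1]$ and use $1-(\sin x)/x\ge\tau(x)/7$. This gives $\sum\mathbb E\tau(\widetilde Y_i)\le112\delta$, so $A\le224\delta$ by (S.1). Next,
$$\mathbb E\tau(S-D)\le\mathbb P[\max_i|Y_i|>1]+\operatorname{Var}\sum_iT(Y_i)\le2A .$$
Thus $\tau(D)\le2\delta+4A\le898\delta$, and $\min(1,A+D^2)\le A+\tau(D)\le1122\delta$. ∎

### S1.2 Sampling a two-tier network

Fix $w\in\Delta_n$. Here and in section S2, the index $i$ ranges over agents with $w_i>0$. The next lemma is a Carathéodory-type argument.

**Lemma 2.** *For any real numbers $\mu_i$, there is a random vector $N\ge0$ with $\mathbb EN_i=1$ that always has at most two nonzero entries and satisfies*
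$$\sum_iN_iw_i=1,\qquad\sum_iN_i\mu_i=\sum_i\mu_i .$$
*If all $\mu_i$ vanish, $N$ has only one nonzero entry.*

*Proof.* The nonnegative solutions of the two equations form a compact polytope containing $\mathbb 1$. The number of nonzero entries of a vertex is at most the rank of the system. Write $\mathbb 1$ as a convex combination of vertices. ∎

When $\sum N_i\le4n$, we convert $N$ into a network $v(N)$. For each $i$ with $N_i>0$, put
$$k_i=\lceil N_i/8\rceil,\qquad\lambda_i=N_i/k_i,$$
and give weight $\lambda_iw_i$ to each member of a separate group of $k_i$ agents. There are enough agents, since $\sum k_i<n/2+2\le n+1$. The weights sum to one, and
$$k_i\lambda_i=N_i,\qquad\lambda_i\le8,\qquad k_i\le1+N_i/8. \tag{S.2}$$

## S2 Two-tier networks

### S2.1 Expected loss

Let $R_v(r)=\mathbb E\tau((a(v)-\theta)/r)$. We construct a random two-tier network $V$, independent of the estimates, such that
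$$\mathbb ER_V(r)\le29K\,R_w(r)\quad\text{for all }r>0. \tag{S.3}$$
Define
$$\alpha_i(r)=\mathbb E\tau(w_iX/r),\qquad A_N(r)=\sum_iN_i\alpha_i(r),\qquad D_N(r)=\sum_iN_i\,\mathbb ET(w_iX/r)-\vartheta/r .$$
The function $R_w$ is continuous and nonincreasing, and it tends to zero at infinity. Choose $s>0$ with $R_w(s)\le1/(2K)$. By Lemma 1,
$$A_{\mathbb 1}(r)+D_{\mathbb 1}(r)^2\le KR_w(r)\le1/2\qquad(r\ge s). \tag{S.4}$$

Apply Lemma 2 with $\mu_i=\mathbb ET(w_iX/s)$, so that $D_N(s)=D_{\mathbb 1}(s)$. Condition on the event that $\sum N_i\le4n$ and $A_N(s)\le2$. By Markov's inequality this event has probability at least $1/2$, so after conditioning $\mathbb EN_i\le2$. Set $V=v(N)$.

Fix $N$ and $r\ge s$. In the error of $V$ divided by $r$, replace each term $\lambda_iw_iX/r$ by $\lambda_iT(w_iX/r)$. The probability that anything changes is at most $\sum k_i\alpha_i(r)$. The modified error has mean $D_N(r)$ and variance at most $\sum k_i\lambda_i^2\alpha_i(r)$. By (S.2),
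$$R_V(r)\le A_{\mathbb 1}(r)+9A_N(r)+D_N(r)^2 .$$

To bound the last term, note that
$$|T(y/r)-(s/r)T(y/s)|\le|T(y/r)|\,1\{|y|>s\}.$$
Cauchy–Schwarz gives $|D_N(r)-(s/r)D_N(s)|^2\le A_N(r)A_N(s)$. Therefore $D_N(r)^2\le s^2/r^2+4A_N(r)$. Averaging over $N$ and using (S.4),
$$\mathbb ER_V(r)\le27K\,R_w(r)+s^2/r^2\qquad(r\ge s). \tag{S.5}$$

Two cases remain.

- Suppose that $s$ can be chosen with $R_w(s)=1/(2K)$. Then $2KR_w(r)\ge\min(1,s^2/r^2)$ for all $r$. So (S.3) follows from (S.5) for $r\ge s$, and from $R_V\le1$ for $r<s$.
- Otherwise every $s>0$ is admissible. Let $s\to0$ and take a subsequential weak limit of the laws of $V$. The two-tier networks form a compact set and $v\mapsto R_v(r)$ is continuous, so (S.5) again gives (S.3).

Every loss in Theorem 2(a) has the standard representation
$$\ell(x)=\beta x^2+\int_{(0,\infty)} r^2\tau(x/r)\,\nu(dr)$$
with $\beta\ge0$ and a positive measure $\nu$. Also, $r^2\tau(x/r)$ increases to $x^2$ as $r\to\infty$. Thus (S.3) gives $\mathbb E\ell(a(V)-\theta)\le29K\,\mathbb E\ell(a(w)-\theta)$. Some realization of $V$ satisfies the same bound, which proves part (a).

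### S2.2 The probability of a miss

We use Lévy's inequalities [12, Proposition 2.3]. For independent symmetric variables with sum $S$, they state that the largest absolute summand and the largest absolute partial sum each exceed $t$ with probability at most $2\,\mathbb P[|S|>t]$.

Rescale so that $r=1$. We may assume $\delta\le1/300$. Put $Y_i=w_iX_i$ and $q_i=\mathbb P[|Y_i|>2]$. Since $\mathbb P[|\sum\widetilde Y_i|>2]\le2\delta$, Lévy's inequality and independence give
$$\sum_i\mathbb P[|\widetilde Y_i|>2]\le-\log(1-4\delta)\le8\delta .$$
By (S.1), $\sum q_i\le16\delta$. Let $Z_i=Y_i1\{|Y_i|\le2\}$ and $Z=\sum Z_i$. Then
$$\mathbb P[|Z-\vartheta|>1]\le17\delta,\qquad \mathbb P[|\widetilde Z|>2]\le34\delta .$$

We now use the stopping argument of Kahane and Hoffmann-Jørgensen. Apply Lévy's inequality after reordering the summands. The partial sums of the $\widetilde Z_i$, started at any fixed index, leave $[-2,2]$ with probability at most $68\delta$. Each step has size at most 4. Restarting at each exit gives $\mathbb P[|\widetilde Z|>6j]\le(68\delta)^j$.

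Define $h>0$ by $e^{6h}=1/(136\delta)\ge2$. By Jensen's inequality,
$$\mathbb Ee^{h|Z-\mathbb EZ|}\le\mathbb Ee^{h|\widetilde Z|}\le\sum_{j\ge0}e^{6h(j+1)}(68\delta)^j=2e^{6h}\le e^{12h}.$$
In particular $\mathbb E|Z-\mathbb EZ|\le12$. The events $|Z-\mathbb EZ|\le24$ and $|Z-\vartheta|\le1$ therefore intersect, so $|\mathbb EZ-\vartheta|\le25$. The functions $\psi_i(t)=\log\mathbb Ee^{t(Z_i-\mathbb EZ_i)}$ are convex and nonnegative, vanish at zero, and satisfy $\sum\psi_i(\pm h)\le12h$.

Apply Lemma 2 with $\mu_i=\mathbb EZ_i$. By Markov's inequality, some realization satisfies
$$\sum N_i\le4n,\qquad\sum N_iq_i\le64\delta,\qquad\sum N_i\big(\psi_i(h)+\psi_i(-h)\big)\le96h .$$
Take $v=v(N)$. Outside an event of probability at most $\sum k_iq_i\le24\delta$, the variable $a(v)-b$ equals a sum $Z^*$ of independent terms, with $k_i$ copies of $\lambda_iZ_i$ for each $i$. We have $\mathbb EZ^*=\mathbb EZ$. By convexity and (S.2),
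$$\log\mathbb Ee^{\pm h(Z^*-\mathbb EZ)/8}=\sum k_i\psi_i(\pm\lambda_ih/8)\le\tfrac18\sum N_i\psi_i(\pm h)\le12h .$$
Hence $\mathbb P[|Z^*-\mathbb EZ|>144]\le2e^{-6h}=272\delta$. It follows that $M_{169}(v)\le296\delta$, which proves part (b).

If $F$ is symmetric, take $b$ to be its center. All $\mu_i$ then vanish in both parts, so both constructions produce committees. This completes the proof of Theorem 2. ∎

## S3 Stars and committees

We repeatedly use $|x+y|^p\le|x|^p+|y|^p$ and $\mathbb E|Y|^p\le(\mathbb EY^2)^{p/2}$. The lower bounds are trivial for $n<10$, so we assume $n\ge10$ in sections S3.1 and S3.2.

### S3.1 A context that defeats every star

Let $\theta=2$ and $a_i=2+U_i+nB_i$. Here $U_i$ is uniform on $[-1,1]$, $B_i$ is Bernoulli with mean $10/n$, and all are independent. The committee of size $k=\lceil n^{2\gamma/p}\rceil\le n$ has
$$L_p\le k^{-p/2}+10(k/n)^{1-p}\le21\,n^{-\gamma}.$$
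Now consider a star.

- If $\omega\ge1/2$, the term $U_1$ gives the error a density bounded by 1. The absolute error exceeds $1/4$ with probability at least $1/2$.
- If $\omega<1/2$, the error is at least $\frac12\sum B_i-1$. It is at least $1/2$ unless $\sum B_i\le2$, which has probability at most $10/64$ by Chebyshev's inequality.

Every star thus has $L_p\ge1/8$, and the ratio is at least $n^\gamma/168$.

As $n\to\infty$, the committee's error tends to zero in probability, and $\mathbb P[\sum B_i\le2]\to61e^{-10}<0.003$. The same two cases show that, for large $n$ and uniformly in $\omega$, the committee is closer than the star with probability above $0.99$.

### S3.2 A context that defeats every committee

Let $\theta=2$ and $a_i=1+2B_i/q$, where $B_i$ is Bernoulli with mean $q=n^{-p/(2-p)}$. Write $S_k=B_1+\dots+B_k$. The star with $\omega=1/2$ has error $B_1/q+(S_n/(nq)-1)$, so
$$L_p\le q^{1-p}+(nq)^{-p/2}=2n^{-\gamma}.$$
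A committee of size $k$ has error $2S_k/(kq)-1$. If $kq\le1/2$, this equals $-1$ with probability at least $1/2$. Otherwise, the Paley–Zygmund inequality gives
$$\mathbb P\big[S_k\ge\tfrac34kq\big]\ge\frac1{16}\cdot\frac{(kq)^2}{(kq)^2+kq}\ge\frac1{48},$$
and on this event the error is at least $1/2$. Every committee thus has $L_p\ge1/96$, and the ratio is at least $n^\gamma/192$.

### S3.3 The matching upper bounds

By Theorem 2(a), it suffices to compare each family with an arbitrary two-tier network $v$. Rescale so that $L_p(v)=1/(2K)$. We find a star and a committee with $L_p\le6n^\gamma$.

Put $Y_i=v_iX_i$ and $A(r)=\sum\mathbb E\tau(Y_i/r)$. Since $\tau(x)\le|x|^p$, inequality (S.4) holds for $v$ with $s=1$. With $c_p=1/p+1/(2-p)$, we have
$$\int_0^\infty\tau(y/r)\,r^{p-1}dr=c_p|y|^p .$$
Splitting this integral at $r=1$ gives
$$c_p\sum_i\mathbb E\big[|Y_i|^p1\{|Y_i|>1\}\big]\le\frac{A(1)}p+K\int_1^\infty R_v(r)\,r^{p-1}dr\le c_p .$$

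Let tier $j$ contain $k_j$ agents of weight $u_j$, and put $\pi_j=k_ju_j$. Define $G_j=T(u_jX)$, $H_j=u_jX-G_j$ and $d_j=k_j\mathbb EG_j$. The last display and (S.4) give
$$k_j\mathbb EG_j^2\le1,\qquad k_j\mathbb E|H_j|^p\le1,\qquad\Big|\sum_jd_j-\vartheta\Big|\le1 .$$
Let $\bar X_m$ be the average of $X_1,\dots,X_m$. Since $\pi_jX=k_j(G_j+H_j)$,
$$\mathbb E|\pi_j\bar X_m-d_j|^p\le(k_j/m)^{p/2}+(m/k_j)^{1-p}. \tag{S.6}$$

*Stars.* Take $m_j=1$ if $k_j\le n^{2\gamma/p}$, and $m_j=n$ otherwise. In either case, (S.6) with $m=m_j$ is at most $1+n^\gamma$. The estimate $b+\sum_j\pi_j\bar X_{m_j}$ is that of a star. Its loss is at most $2(1+n^\gamma)+1\le5n^\gamma$.

*Committees.* If $v$ has one tier, it is already a committee. Otherwise label the tiers so that $\pi_1\ge\pi_2$. Then
$$\bar X_{k_1}-\vartheta=\frac{\pi_1\bar X_{k_1}-d_1}{\pi_1}+\mathbb EW+(d_1+d_2-\vartheta),\qquad W=\pi_2\Big(\frac{G_1}{u_1}-\frac{G_2}{u_2}\Big).$$
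The variable $G_j/u_j$ is $X$ clipped at $\pm1/u_j$. Let $+$ denote the tier with the larger individual weight, and let $-$ denote the other. Then $|W|\le k_-|G_-|$ and $|W|\le k_+|H_+|$. Hence $\mathbb EW^2\le n$ and $\mathbb E|W|^p\le1$. By Hölder's inequality,
$$\mathbb E|W|\le(\mathbb E|W|^p)^{1/(2-p)}(\mathbb EW^2)^{(1-p)/(2-p)}\le n^{\gamma/p}.$$
Using (S.6) with $m=k_1$, the committee of size $k_1$ has loss at most $4+n^\gamma+1\le6n^\gamma$. This completes the proof of Theorem 1. ∎

## S4 A context for each network

For a density $f$ of the individual errors, write
$$\mathcal L_f(v)=\int\ell(v\cdot x)\prod_jf(x_j)\,dx .$$
Here $\ell(x)$ is either $|x|^p$ or $1\{|x|>r_0\}$, with $r_0$ chosen below. In the second case set $p=1/2$, so that $\ell(x)\le1+|x|^p$ always holds. We rescale at the end.

### S4.1 Perturbing the Cauchy law

For a complex polynomial $P(t)=\sum_mb_mt^m$ with $b_0=1$, define
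$$f_P(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{-t}P(t)e^{-\mathrm itx}dt=\frac1\pi\operatorname{Re}\sum_m\frac{b_m\,m!}{(1+\mathrm ix)^{m+1}} .$$
The term $m=0$ is the Cauchy density $f_1$, and the $m$th term is at most $|b_m|m!\,f_1$ in absolute value. If $\sum_{m\ge1}|b_m|m!\le1/2$, then $f_P\ge f_1/2$ is a probability density. Its characteristic function is $e^{-t}P(t)$ for $t\ge0$.

For a variable $Z$ with an integrable characteristic function $\phi$, the standard inversion formulas give
$$\mathbb E\ell(Z)=\int_0^\infty(1-\operatorname{Re}\phi(t))\,\kappa(t)\,dt .$$
For the power loss, $\kappa(t)$ is a positive multiple of $t^{-1-p}$. For the miss probability, $\kappa(t)=2\sin(r_0t)/(\pi t)$ and the integral is improper. For real polynomials $Q$ with $Q(0)=0$, write $\langle Q\rangle=\int_0^\infty Q(t)e^{-t}\kappa(t)\,dt$. Since $\sum v_j=1$,
$$\mathcal L_{f_P}(v)=\mathcal L_0+\Big\langle1-\operatorname{Re}\prod_jP(v_jt)\Big\rangle, \tag{S.7}$$
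where $\mathcal L_0$ does not depend on $v$. We need two properties:
$$\langle t^m\rangle>0\quad(1\le m\le2n+1),\qquad\langle Q^2\rangle>0\quad(Q\ne0,\ Q(0)=0,\ \deg Q\le n). \tag{S.8}$$
They are immediate for the power loss. For the miss probability, $\langle Q\rangle/r_0\to\frac2\pi\int_0^\infty Qe^{-t}dt$ as $r_0\to0$. The spaces involved are finite-dimensional, so we can fix $r_0>0$ for which (S.8) holds.

Put
$$\eta(t)=t^2+\dots+t^n,\qquad Q_v(t)=\sum_j\eta(v_jt)=\sum_{m=2}^n\Big(\sum_jv_j^m\Big)t^m .$$
For a real polynomial $g(x)=\sum_{m=1}^{2n+1}g_mx^m$, let $g^\flat(t)=\sum_mg_mt^m/\langle t^m\rangle$. Then $\langle g^\flat(xt)\rangle=g(x)$. Choose
$$P=1+\mathrm i\varepsilon\eta-\varepsilon^2\big(\tfrac12\eta^2+g^\flat\big). \tag{S.9}$$
In the product in (S.7), odd powers of $\varepsilon$ have imaginary coefficients. Expanding therefore gives
$$\varepsilon^{-2}\big(\mathcal L_{f_P}(v)-\mathcal L_0\big)=\tfrac12\langle Q_v^2\rangle+\sum_jg(v_j)+\varepsilon^2E, \tag{S.10}$$
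where $E$ is a polynomial in $v$, $\varepsilon$ and the coefficients of $g$.

### S4.2 Placing the minimum

Let $\xi_1,\dots,\xi_d$ be the distinct entries of $w$. Define
$$g_*(x)=x\prod_{l=1}^d(x-\xi_l)^2,\qquad\Phi(v)=\tfrac12\big\langle(Q_v-Q_w)^2\big\rangle+\sum_jg_*(v_j).$$
The first $n$ power sums determine $n$ numbers up to order. By (S.8), $\Phi$ is therefore nonnegative on $\Delta_n$ and vanishes exactly at the permutations of $w$. Its Hessian at $w$ is positive definite, because the first term has a minimum there and $g_*''(w_j)>0$ for every $j$.

All derivatives below are taken along the simplex. Fix a closed ball $\mathcal B$ about $w$, in the relative interior of $\Delta_n$, on which the Hessian of $\Phi$ is positive definite. Set
$$\|\Psi\|_*=\sup_{\Delta_n}|\Psi|+\|\Psi\|_{C^2(\mathcal B)} .$$
There is $\rho>0$ with the following property:

> $(\ast)$ If $\Psi$ is permutation invariant, $\|\Psi-\Phi\|_*\le\rho$ and $\nabla\Psi(w)=0$, then the minimizers of $\Psi$ on $\Delta_n$ are exactly the permutations of $w$.

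Indeed, for small $\rho$ the function $\Psi$ is strictly convex on $\mathcal B$. It also exceeds $\Psi(w)$ outside the permuted copies of $\mathcal B$, where $\Phi$ is bounded away from zero.

We reserve some parameters to correct the gradient. Let $\mathcal V$ be the space of $z\in\mathbb R^n$ such that $\sum z_j=0$ and $z_j=z_k$ whenever $w_j=w_k$. The gradient at $w$ of any permutation-invariant function lies in $\mathcal V$. For $z\in\mathcal V$, let $\beta_z$ be the polynomial of degree at most $d$ with $\beta_z(0)=0$ and $\beta_z'(w_j)=z_j$. The function $B_z(v)=\sum_j\beta_z(v_j)$ is linear in $z$, and $\nabla B_z(w)=z$.

Fix $0<\zeta\le\rho/2$ such that $\|B_z\|_*\le\rho/2$ whenever $|z|\le\zeta$. Let $f_z$ be the density given by (S.9) with
$$g(x)=-\langle\eta(xt)Q_w(t)\rangle+g_*(x)+\beta_z(x).$$
For any density $f$, put $\Psi_f=\varepsilon^{-2}(\mathcal L_f-\mathcal L_0)+\frac12\langle Q_w^2\rangle$. By (S.10), $\Psi_{f_z}=\Phi+B_z+\varepsilon^2E$. Fix $\varepsilon>0$ so small that, for all $|z|\le\zeta$, we have $f_z\ge f_1/2$ and
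$$\|\Psi_{f_z}-\Phi-B_z\|_*\le\zeta/2. \tag{S.11}$$

### S4.3 Making the estimates bounded and unbiased

Consider the norm
$$\|f\|=\sum_{k=0}^2\int(1+|x|^p)\,|x^kf^{(k)}(x)|\,dx .$$
The map $f\mapsto\mathcal L_f$ is Lipschitz from bounded sets in this norm to the norm $\|\cdot\|_*$. For the supremum over $\Delta_n$, this follows from multilinearity and $\ell(v\cdot x)\le\prod_j(1+|x_j|^p)$. For derivatives on $\mathcal B$, write
$$\mathcal L_f(v)=\int\ell\Big(\sum_jy_j\Big)\prod_jv_j^{-1}f(y_j/v_j)\,dy .$$
Applying $v_j\,\partial/\partial v_j$ replaces $f$ in the $j$th factor by $-(f+xf')$. The same bound therefore controls two derivatives on $\mathcal B$, where the weights are bounded away from zero.

Take a smooth even cutoff $0\le\chi\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Take a smooth odd function $\sigma$ supported in $[-1,1]$ with $\int x\sigma(x)\,dx=1$. For $J\ge1$, set
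$$m_J=\int xf_z(x)\chi(x/J)\,dx,\qquad f_{z,J}(x)=\frac{f_z(x)\chi(x/J)-m_J\sigma(x)}{\int f_z(y)\chi(y/J)\,dy}.$$

The odd part of $f_z$ comes from the term $\mathrm i\varepsilon\eta$ in (S.9), so it does not depend on $z$. It is $O(|x|^{-3})$ at infinity, and its first moment is zero because $\eta'(0)=0$. Hence $m_J\to0$. For large $J$, each $f_{z,J}$ is therefore a smooth probability density with mean zero, supported in $[-2J,2J]$.

For $k\le2$, the explicit formula for $f_P$ gives $|x^kf_z^{(k)}(x)|\le C'/(1+x^2)$, uniformly in $|z|\le\zeta$. The functions $x^k\frac{d^k}{dx^k}\chi(x/J)$ are bounded uniformly in $J$. Since $p<1$, dominated convergence gives $\|f_{z,J}-f_z\|\to0$ uniformly in $z$. By (S.11), we can fix $J$ such that
$$\Psi_{f_{z,J}}=\Phi+B_z+e_z,\qquad\|e_z\|_*\le\zeta\quad\text{for all }|z|\le\zeta .$$

The function $e_z$ is permutation invariant and depends continuously on $z$. Thus $z\mapsto-\nabla e_z(w)$ maps the ball $\{z\in\mathcal V:|z|\le\zeta\}$ continuously into itself. Brouwer's theorem gives a fixed point $z$. At this point,
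$$\nabla\Psi_{f_{z,J}}(w)=z+\nabla e_z(w)=0,\qquad\|\Psi_{f_{z,J}}-\Phi\|_*\le\rho .$$
By $(\ast)$, the minimizers of $\mathcal L_{f_{z,J}}$ are exactly the permutations of $w$.

Let the variables $Z_j$ be independent with density $f_{z,J}$. For the power loss, take $a_j=\theta+\theta Z_j/(4J)$. For the miss probability, take $a_j=\theta+(r/r_0)Z_j$ and $c(w)=r_0/(4J)$. In both cases the estimates have mean $\theta$ and lie in $[\theta/2,3\theta/2]$. This completes the proof of Theorem 3. ∎

### S4.4 Why positivity and asymmetry are needed

Both observations concern $L_p$ with $0<p<1$.

*Positivity.* Suppose that the errors $Z_j$ have mean zero and a smooth, compactly supported density, and that $w_n=0$. Put $Y=\sum w_jZ_j$. The map $y\mapsto\mathbb E|Y+y|^p$ is smooth. Giving agent $n$ a share $t$, and scaling the other weights by $1-t$, yields the loss
$$(1-t)^p\,\mathbb E\Big|Y+\frac t{1-t}Z_n\Big|^p=(1-t)^p\big(L_p(w)+O(t^2)\big).$$
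This is less than $L_p(w)$ for small $t>0$. The optimal weights that occur in such contexts are thus exactly the strictly positive ones.

*Asymmetry.* Suppose that the errors are symmetric about zero, with real characteristic function $\phi$. Put $\phi_k=\phi(kt/8)$. Then $2\phi_1\phi_2^2\phi_3\le\phi_1^2\phi_3^2+\phi_2^4$. The formula for $\mathbb E|Z|^p$ in section S4.1 is valid for every law, and it gives
$$2L_p\big(\tfrac18,\tfrac28,\tfrac28,\tfrac38\big)\ge L_p\big(\tfrac18,\tfrac18,\tfrac38,\tfrac38\big)+L_p\big(\tfrac14,\tfrac14,\tfrac14,\tfrac14\big).$$
The weights $(1,2,2,3)/8$ can therefore be uniquely optimal only when the errors are asymmetric.
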